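# Launching Bandit Algorithms under Data Sharing: Winning A/B Experiments Can Lead Anywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms improve recommendation algorithms through a sequence of launches, each approved by an A/B experiment in which the two algorithms share training data. Li, Wang and Wang showed that such an experiment can get the sign of the global treatment effect wrong, and conjectured that no procedure gets it right for all bandit algorithms. We settle this conjecture: a procedure that always preserves the sign is unbiased up to scale, and must sometimes give every user to one algorithm. Our main result is a dichotomy for sequences of experiments. If no sample crosses between the two groups, every launch increases one fixed objective. If a sample can cross, then arbitrarily small launches, each winning in expectation, lead from any fully randomized algorithm to any other. As soon as a sample chosen on the basis of data can cross, a single sequence wins simultaneously on all instances whose reward gap exceeds any given positive threshold. In an explicit example with $N$ users, $O(\log N)$ winning launches take the regret from polylogarithmic to nearly the worst possible.

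## 1 Introduction

A production recommendation system is built by a long series of small changes. Each change is launched because it beat the incumbent in an A/B experiment. The experiment is meant to estimate the global treatment effect (GTE), the gain from serving all users with the new algorithm instead of the old one. In practice both algorithms learn from a common log, so each influences the other. The resulting error is called symbiosis bias [4].

Li, Wang and Wang [12] ask when this bias changes the sign of the estimate. In a multi-armed bandit model, they show that the sign is reversed when the greedy algorithm is tested against UCB or $\epsilon$-greedy, and preserved within parameterized families of the latter two. They suggest occasional synchronization of data and adaptive assignment as routes to better procedures. They close by conjecturing that no procedure preserves the sign for all algorithms.

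A wrong sign on some pairs need not be serious. One might hope that a slightly biased experiment optimizes a slightly wrong objective, so that a good algorithm is never traded for a very bad one. One might also hope to remove the remaining errors by making only small changes and requiring each to win in many markets. This leads to our question:

> *If every launch wins its A/B experiment, what can be guaranteed about the algorithm that the platform ends up with?*

### 1.1 Overview of results

We first settle the conjecture (Theorem 1), allowing adaptive assignment, adaptive routing of data and arbitrary estimators. If the expected estimate never has the wrong sign, then it is a constant multiple of the GTE. Unless that constant is zero, the procedure sometimes deploys one algorithm to all users.

Our main result (Theorem 2) concerns sequences of launches. It covers weighted difference-in-means estimators under any assignment distribution, with data that are fully shared, delayed, occasionally synchronized or isolated. There are exactly two regimes.

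- Without sharing between the groups, the experiment ranks algorithms by a fixed objective.
- With any sharing, however rare, winning launches connect any two algorithms. The only obstructions are that no launch starts at the first or no launch ends at the second. Neither occurs for algorithms that give every arm positive probability.

In the second regime the launches can be arbitrarily small. Outside one degenerate case, they can also be required to win on every instance with a given minimum gap. Adaptive assignment with inverse probability weighting does not prevent this, and linear bias corrections prevent it only by giving up precision (Corollaries 1 and 2).

Finally, we show that the drift can be fast and statistically significant (Theorem 3). We also exhibit algorithms that no launch can replace (Proposition 1).

### 1.2 Related work

**Interference from shared data.** Brennan et al. [4] and Si [19] propose designs and training methods that reduce symbiosis bias. Meng et al. [15] and Wen [20] avoid it by reusing rewards while keeping a separate history for each algorithm. Free riding on exploration, which drives the reversals in [12], also appears in [2, 10].

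**Decisions from biased experiments.** Johari et al. [8, 9] study when marketplace interference preserves or reverses a single decision. Basse and Airoldi [1] prove limits on estimation under arbitrary interference, and Luo and Barber [13] prove limits on black-box tests of learning algorithms. These papers concern one comparison. We characterize the outcomes of repeated comparisons.

**Cycles and non-gradient dynamics.** Theorem 2 is an analogue of the theorems of McKelvey [14] and Schofield [18] on the instability of majority voting. The view of the naive estimator as a truncated policy gradient is close to Farias et al. [6]. Nota and Thomas [16] show by example that discounted policy-gradient updates need not be gradients and can converge to a bad policy. Our proof uses the commutator idea behind Chow's theorem [5] and Bony's normal-vector argument [3]. The new ingredient is a curvature computation, which shows that data sharing supplies enough commutators to control the estimate on all instances at once.

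## 2 Problem formulation

### 2.1 Stochastic multi-armed bandit

There are $N\ge2$ users (written $2T$ in [12]) and $K\ge2$ arms. Rewards lie in a finite set $\mathcal Y\subset[0,1]$, such as clicks or ratings. An *instance* $\nu=(\nu_1,\dots,\nu_K)$ lists the reward distributions. Its vector of means is $\mu$, and its *gap* is $\Delta(\nu)=\max_k\mu_k-\min_k\mu_k$.

A *sample* is a pair $z=(k,y)$ of an arm and a reward, and a *dataset* $h$ is a multiset of samples. As in [12], algorithms ignore the order of their data. Thus an *algorithm* $x$ assigns to each dataset with $|h|<N$ a distribution $x(h)=(x(k\mid h))_{k\in[K]}$ over arms. It is *fully mixed* if all these probabilities are positive. We use the distance $\|x-x'\|=\max_h\|x(h)-x'(h)\|_1$.

Let $V_\nu(x)$ be the expected total reward when $x$ serves all $N$ users. The expected regret is $R_\nu(x)=N\max_k\mu_k-V_\nu(x)$. For an incumbent $A$ and a challenger $B$,
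$$\mathrm{GTE}_\nu(A,B)=V_\nu(B)-V_\nu(A).$$

### 2.2 Experiments under data sharing

For each user $t$, a *procedure* chooses a group $W_t\in\{-1,+1\}$ and a set $S_t\subseteq[t-1]$. These choices may be randomized and may depend on everything observed so far. Algorithm $A$ (if $W_t=-1$) or $B$ (if $W_t=+1$) receives the dataset $H_t$ formed by the samples of the users in $S_t$. It pulls an arm $I_t$ and obtains a reward $Y_t$. The procedure has no other access to the algorithms. At the end it reports an integrable statistic, whose expectation $M_\nu(A,B)$ we call the *lift*.

A *design* is a procedure that draws $(W_t,S_t,g_t)_{t\le N}$ in advance, with bounded weights $g_t\ge0$, and reports $\sum_tW_tg_tY_t$. We require two properties.

- **(D1)** Data are passed on together with their history: $s\in S_t$ implies $S_s\subseteq S_t$.
- **(D2)** A/A tests are centered: $M_\nu(x,x)=0$ for all $x$ and $\nu$.

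Property (D1) holds for full sharing, isolation, one-way sharing, sharing with a fixed delay, and any synchronization schedule. Property (D2) holds whenever the design treats the two labels symmetrically. It also holds for Bernoulli assignment with full sharing and inverse probability weighting (IPW). In particular, Algorithms 1 and 2 of [12] are designs.

A *leak* is a pair of users $(s,t)$ with $s\in S_t$, $W_s\ne W_t$ and $g_t>0$. It is *informed* if $S_s\neq\emptyset$, that is, if the arm of the leaked sample was chosen after seeing some data.

### 2.3 Sequences of launches

Fix a step size $\eta>0$ and a nonempty compact set $\mathcal N$ of instances with positive gaps. The main example is the set of all instances with $\Delta(\nu)\ge\delta$. We call $A\to B$ a *launch* if
$$\|B-A\|<\eta\qquad\text{and}\qquad M_\nu(A,B)>0\ \text{ for every }\nu\in\mathcal N .$$
A *winning chain* from $A$ to $B$ is a finite, nonempty sequence of consecutive launches starting at $A$ and ending at $B$. A procedure is *steerable on $\mathcal N$* if, for every $\eta>0$, there is a winning chain from each fully mixed algorithm to each fully mixed algorithm.

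## 3 One experiment: sign preservation forces full deployment

**Theorem 1.** *Fix a procedure and an instance with $\Delta(\nu)>0$. Suppose that $M_\nu(A,B)\cdot\mathrm{GTE}_\nu(A,B)\ge0$ for all $A,B$. Then $M_\nu=c\cdot\mathrm{GTE}_\nu$ for a constant $c\ge0$. If $c>0$, then for every fully mixed pair the procedure gives all $N$ users to $B$ with positive probability, and likewise to $A$.*

The proof is in Appendix A.2. Consider a procedure that always keeps at least one user in each group. On every instance with a positive gap, its lift is either identically zero or strictly of the wrong sign for some pair. This proves the conjecture of [12] for all such procedures. The restriction is necessary: giving all users to one uniformly random group $W$ and reporting $2W\sum_tY_t$ is unbiased.

Replay methods such as [15] call the algorithms more often than once per user, so they fall outside our definition. If the number of calls is bounded, the same proof shows that a nonzero sign-preserving lift sometimes requires $N$ calls to the same algorithm.

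## 4 Two regimes for repeated experiments

Theorem 1 leaves open whether the errors accumulate. Our main result answers this.

**Theorem 2.** *Consider any design.*

*(a) If leaks have probability zero, then for every $\nu$ there is a function $U_\nu$ such that $M_\nu(A,B)=U_\nu(B)-U_\nu(A)$.*

*(b) If leaks have positive probability, then the design is steerable on $\{\nu\}$ for every $\nu$ with $\Delta(\nu)>0$.*

*(c) If informed leaks have positive probability, then the design is steerable on every compact set $\mathcal N$ of instances with positive gaps.*

*In cases (b) and (c), for arbitrary algorithms $A$ and $B$, a winning chain from $A$ to $B$ exists if and only if some launch starts at $A$ and some launch ends at $B$.*

The proof is in Appendix A.3. Case (c) includes Bernoulli assignment with full sharing for $N\ge3$, and the paired design of [12] for $T\ge3$. It also includes a design that isolates the groups except for one synchronization, performed with tiny probability.

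Fully mixed algorithms are dense. A chain can therefore start arbitrarily close to UCB or Thompson sampling, and end at uniformly random recommendation or arbitrarily close to always pulling the empirically worst arm. Every launch on the way wins on all of $\mathcal N$. Taking $B=A$ gives a cycle. Repeating the cycle makes the sum of the reported lifts arbitrarily large while the algorithm returns to its starting point.

### 4.1 An example with two users

Take $N=K=2$ and $\mu_1-\mu_2=\Delta>0$, with full sharing, fair coin assignment and $g_t=2$. Let the first user receive arm 1 with probability $a$. Let the second receive arm 1 with probability $b$ if the first did, and with probability $c$ otherwise. Writing bars for averages over the two algorithms, a direct calculation gives
$$M_\nu(A,B)=\mathrm{GTE}_\nu(A,B)-\Delta\,(\bar b-\bar c)(a_B-a_A).$$
Around a closed polygon of algorithms the GTEs cancel. The lifts add up to $\Delta$ times the signed area enclosed in the $(a,b-c)$-plane. Shifting $b$ and $c$ together at the vertices redistributes this total among the edges. A small counterclockwise polygon can thus be turned into a cycle of wins, and the surplus can pay for slow motion in any direction. The difficulty in Theorem 2 is to do this for every design, and for all instances at once.

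The example also shows that (c) needs an informed leak. With binary rewards, let $b_y$ be the value of $b$ after observing reward $y$. The lifts on the instances with means $(1,\frac12)$ and $(0,\frac12)$ add up to $\bar a/2$ times the change in $b_1-b_0$. Hence no cycle wins on both.

### 4.2 Adaptive assignment and bias corrections

The next two results assume full sharing, $S_t=[t-1]$, and $N\ge3$. They are proved in Appendix A.4.

**Corollary 1.** *Consider all procedures that give user $t$ to $B$ with a probability $p_t\in(0,1)$ depending arbitrarily on the past, and report the IPW estimator. For any $\mathcal N$, $\eta$ and fully mixed $A,B$, a single chain from $A$ to $B$ is winning for all these procedures.*

Now consider a linear estimator $\sum_tG_tY_t$, where the assignment and the bounded real weights $G_t$ are drawn in advance. It is unbiased in the absence of interference when $\mathbb E[G_t]=0$ and $\mathbb E[W_tG_t]=2$ for all $t$. This class includes estimators that credit each independent assignment with a window of later rewards.

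**Corollary 2.** *Such an estimator is steerable on every $\mathcal N$ unless $\mathbb E[W_sG_t]=2$ for all $2\le s\le t$. In that exceptional case, $\operatorname{Var}\big(\sum_{t\ge2}G_t\big)\ge4(N-1)^2$.*

The bound is the variance of the all-or-nothing coin flip on the outcome sequence $(0,1,\dots,1)$. Any estimator in the class that is more precise on this sequence is steerable.

## 5 Fast drift and stable algorithms

### 5.1 Fast drift

Theorem 2 does not bound the length of the chain or the size of the lifts. We now give a short chain with large lifts. Take $K=2$, full sharing, independent fair coin assignment and $g_t=2$.

Let $\ell=\lceil\log^2N\rceil$ and $N'=N-2\ell$. If some arm has fewer than $\ell$ samples, algorithm $x_\theta$ pulls the first such arm. Otherwise, call the arm with the lower empirical mean the *underdog*, choosing arm 2 on ties. Let $P$ be its number of samples minus $\ell$, and let $i=|h|-2\ell$. The algorithm pulls the underdog with probability
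$$\theta+\frac{4(P-\theta i)}{N'},$$
clipped to $[0,1]$. This is an $\epsilon$-greedy rule with a popularity term.

**Theorem 3.** *Fix $\delta>0$. As $N\to\infty$, the following hold uniformly over instances with $\Delta=\Delta(\nu)\ge\delta$, and over $\theta,\theta'\in[\ell/N',1-\ell/N']$ with $0\le\theta'-\theta\le\frac14\min\{\theta,1-\theta\}$:*
$$R_\nu(x_\theta)=\Delta(\ell+\theta N')+o(1),\qquad M_\nu(x_\theta,x_{\theta'})=\Delta(\theta'-\theta)(N'-2)+o(1).$$
*With probability $1-o(1/N)$, the reported statistic is within $\sqrt N\log N$ of $\Delta(\theta'-\theta)(N'-2)$.*

The proof is in Appendix A.5. The experiment reports the GTE with essentially the right magnitude and the opposite sign.

Since $\|x_{\theta'}-x_\theta\|\le6(\theta'-\theta)$, we may increase $\theta$ in steps of $\min\{\theta/4,(1-\theta)/4,\eta/7\}$. Then $O(\log N+1/\eta)$ launches take the regret from $O(\Delta\log^2N)$ to $(1-o(1))\Delta N$. On the part of the chain between $\theta=N^{-1/3}$ and $\theta=1-N^{-1/3}$, a single run per experiment suffices: all the challengers win with probability tending to one.

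Taking $\theta$ of order $N^{\alpha-1}$, with $0<\alpha<1$, gives a sign violation between two over-exploring algorithms with sublinear regret. Thus the sign preservation found in [12] does not extend to all such algorithms, at least when they may know the horizon.

### 5.2 Algorithms that no launch replaces

The condition that some launch starts at $A$ can fail. Take full sharing and $g_t=1$. Let $(W_t)$ be a symmetric Markov chain with $\mathbb E[W_1]=0$ and $\mathbb E[W_{t+1}\mid W_t]=\rho W_t$, where $0\le\rho<1$. For a prior $\pi$ on $\mathcal N$, set $J(h)=0$ when $|h|=N$, and otherwise define
$$Q(h,k)=\mathbb E_\pi\big[Y+\rho J(h+(k,Y))\,\big|\,h\big],\qquad J(h)=\max_kQ(h,k).$$
Here $Y$ is a new reward from arm $k$, and the posterior is chosen arbitrarily at datasets of prior probability zero.

**Proposition 1.** *For all $A$ and $B$, with $\nu$ drawn from $\pi$,*
$$\int M_\nu(A,B)\,\pi(d\nu)=-\sum_t\mathbb E\big[W_t\big(J(H_t)-Q(H_t,I_t)\big)\big].$$
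*In particular, no launch starts at an algorithm that always maximizes $Q$.*

The proof is in Appendix A.6. The autocorrelation of the assignment acts as a discount factor. For independent assignment, $\rho=0$, and the protected algorithm is the Bayesian greedy one.

## 6 Discussion

Under data sharing, a record of winning experiments gives essentially no guarantee about the resulting algorithm. Reducing the bias of each experiment does not restore a guarantee, because Theorem 2 depends only on whether leaks can occur. A guarantee needs something further, such as a restricted family of algorithms or a comparison of total reward across separate runs. The ramp-up check of [12] is a comparison of the second kind.

**Limitations.** Theorem 2 is an existence result. Its chains may be long, their lifts may be small, and we do not claim that a typical sequence of proposals follows one. Rewards take finitely many values. Property (D1) excludes sliding windows and random thinning of the log. Nonlinear estimators are covered by Theorem 1 but not by Theorem 2.

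**Open problems.** How does the length of the shortest harmful chain depend on the amount of sharing? Which low-dimensional families of practical algorithms contain cycles? Does a similar dichotomy hold for interference through shared inventory?

## A Proofs

### A.1 Preliminaries

**Notation.** For a sample $z=(k,y)$, write $\nu(z)=\nu_k(y)$. Let $h(z)$ be the multiplicity of $z$ in $h$, and let $\nu^h=\prod_z\nu(z)^{h(z)}$. The unit vectors of $\mathbb R^K$ are $e_1,\dots,e_K$.

A *direction* $u$ assigns to each dataset a vector $u(h)\in\mathbb R^K$ with zero sum. We write $D_u$ for the derivative along $u$. *Layer $i$* consists of the datasets of size $i$. The space of directions is $\mathcal T=\bigoplus_i\mathcal T_i$, where $\mathcal T_i$ is supported on layer $i$. Scalar functions of $h$ multiply directions dataset by dataset. The fully mixed algorithms form a convex set $\mathcal X^\circ$, which is open in an affine space parallel to $\mathcal T$.

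For $v\in\mathcal T_i$, define the following function of the instance:
$$\Lambda(v)(\nu)=\sum_{|h|=i}\nu^h\langle v(h),\mu\rangle .$$
Let $\mathcal E_i=\Lambda(\mathcal T_i)$. This finite-dimensional space is spanned by the functions $\nu^h\langle e,\mu\rangle$ with $|h|=i$ and $e$ of zero sum. Since $\sum_y\nu_1(y)=1$, we have $\mathcal E_{i-1}\subseteq\mathcal E_i$. The function
$$\sigma(\nu)=\sum_{k<k'}(\mu_k-\mu_{k'})^2$$
lies in $\mathcal E_1$ and is positive on $\mathcal N$.

**The lift of a small change.** Fix a design in which leaks have positive probability. Let $n\ge1$ be the largest value of $|S_t|$ that occurs together with $g_t>0$ with positive probability. By (D1), $s\in S_t$ implies $|S_s|<|S_t|$.

Condition on the draw of the design, and let each user $s$ be served by a separate algorithm $x^s$. By (D1), the samples of the users in $S_t$ are generated without reference to any other user. Hence the expected reward of user $t$ is
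$$r_t=\sum_{|h|=|S_t|}\nu^hL_t(h)\langle x^t(h),\mu\rangle,\qquad L_t(h)=\sum\prod_{s\in S_t}x^s(k_s\mid h_s).\tag{1}$$
The second sum is over all sequences $(z_s)_{s\in S_t}$ whose multiset is $h$. In it, $k_s$ is the arm of $z_s$, and $h_s$ is the multiset of the entries indexed by $S_s$.

Let $\partial_s^u$ denote differentiation of the copy $x^s$ along $u$. It depends only on the part of $u$ in layer $|S_s|$. All the quantities below are evaluated at $x^1=\dots=x^N=x$, and expectations are over the draw of the design. Define
$$\omega_x(u)=\frac{d}{d\varepsilon}M(x,x+\varepsilon u)\Big|_{\varepsilon=0},\qquad U(x)=\frac12\,\mathbb E\sum_tg_tr_t,$$
$$\beta_x(u)=\mathbb E\sum_tg_t\sum_{s\in S_t:\,W_s\ne W_t}\partial_s^ur_t,\qquad w_x(h)=\mathbb E\sum_{t:\,|S_t|=|h|}g_tL_t(h).$$
The first three are functions of $\nu$. All four are polynomial in $x$.

**Lemma 1.** *The linear map $\omega_x$ takes values in $\mathcal E_n$. Moreover:*

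*(i) $|M_\nu(x,x+u)-\omega_x(u)(\nu)|\le C_0\|u\|^2$, with $C_0$ independent of $\nu$ and of the algorithms $x$ and $x+u$;*

*(ii) $\omega_x(u)=D_uU(x)-\beta_x(u)$;*

*(iii) $\omega_x(v)=\frac12\Lambda(w_xv)$ for $v\in\mathcal T_n$.*

*Proof.* The lift is a polynomial on a compact domain and vanishes on the diagonal by (D2). This gives (i).

By (D2), the derivatives of $M$ in its two arguments are opposite on the diagonal. Subtracting them in $M=\mathbb E\sum_tW_tg_tr_t$ gives
$$2\omega_x(u)=\mathbb E\sum_tg_t\sum_{s\in S_t\cup\{t\}}W_sW_t\,\partial_s^ur_t .$$
Substituting $W_sW_t=1-2\cdot\mathbf 1\{W_s\ne W_t\}$ gives (ii). For $v\in\mathcal T_n$, only terms with $s=t$ and $|S_t|=n$ survive, by the maximality of $n$. This gives (iii).

Finally, $\sum_h\nu^hL_t(h)=1$. Replacing $x^t(h)$ by $x^t(h)-e_1$ in (1) therefore shows that $r_t-\mu_1\in\mathcal E_{|S_t|}$. So every derivative that appears with positive weight lies in $\mathcal E_n$. ∎

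For $x\in\mathcal X^\circ$, the function $w_x$ is positive on layer $n$. Fix a linear right inverse $\Lambda^+$ of $\Lambda:\mathcal T_n\to\mathcal E_n$, and put $\kappa_x(\varphi)=2\Lambda^+(\varphi)/w_x\in\mathcal T_n$. This is smooth in $x$, and
$$\omega_x(\kappa_x(\varphi))=\varphi\qquad\text{for all }\varphi\in\mathcal E_n .\tag{2}$$
Thus layer $n$ can cancel the first-order lift of any change on all instances at once. Explicitly, the vector field
$$X_u(x)=u-\kappa_x(\omega_x(u))\tag{3}$$
satisfies $\omega_x(X_u(x))=0$.

### A.2 Proof of Theorem 1

Relabel the arms so that $\mu_1\ne\mu_2$. Use the probabilities $x(k\mid h)$ with $k\ne2$ as coordinates. Write $M=M_\nu$, $V=V_\nu$ and $G=V(B)-V(A)$.

**The lift has degree at most $N$.** There are finitely many transcripts $(W_t,S_t,I_t,Y_t)_{t\le N}$. The probability of a transcript is a factor independent of $(A,B)$, multiplied by $N$ action probabilities. The one for user $t$ comes from $A$ or $B$ according to $W_t$. The conditional mean of the statistic given the transcript is also independent of $(A,B)$. So $M$ is a polynomial of total degree at most $N$. The same holds for $V$.

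**The value has degree exactly $N$.** Consider algorithms that use only arms 1 and 2. User $t<N$ receives arm 1 with probability $q_t$. User $N$ receives arm 1 with probability $q_N$ if all earlier users did, and receives arm 2 otherwise. On this affine family,
$$V=N\mu_2+(\mu_1-\mu_2)(q_1+\dots+q_{N-1}+q_1q_2\cdots q_N).$$

**The polynomial $G$ is irreducible.** Fix $h^*$ with $|h^*|=N-1$ and $\nu^{h^*}>0$, and let $\zeta=B(1\mid h^*)$. Then $G=a\zeta+b$, where $a$ and $b$ do not involve $\zeta$. The coefficient $a$ equals $\mu_1-\mu_2$ times the probability that $B$, run alone, produces $h^*$. It involves only the variables of $B$, and is nonzero when $B$ is fully mixed.

In any factorization of $G$, one factor does not involve $\zeta$. That factor divides $a$, so it involves only the variables of $B$. It therefore divides every coefficient of $G$ viewed as a polynomial in the variables of $A$. One of these coefficients is a nonzero constant, so the factor is constant.

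**$G$ divides $M$.** Near a fully mixed pair with $A=B$, the zero set of $G$ is the graph $\zeta=-b/a$ over an open set of the other coordinates. The sign of $G$ changes across this graph. Since $MG\ge0$, the polynomial $M$ vanishes on it.

Division in $\zeta$ gives $a^dM=QG+R$ for some integer $d\ge0$ and polynomials $Q,R$, where $R$ does not involve $\zeta$. Then $R$ vanishes on an open set, so $R=0$. Since $G$ is irreducible and does not divide $a$, it divides $M$.

Comparing degrees gives $M=cG$, and $MG\ge0$ gives $c\ge0$. If $c>0$, then $M$ has degree $N$ in the variables of $B$. Some transcript in which $B$ serves all users must therefore have a probability that is not identically zero. That probability is positive for every fully mixed pair. The same argument applies to $A$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Without leaks, every user with $g_t>0$ sees only samples from the same group. By (1), that user's expected reward depends only on the algorithm of that group. So $M_\nu(A,B)=U^+_\nu(B)-U^-_\nu(A)$ for two functions $U^\pm_\nu$, and (D2) gives $U^+_\nu=U^-_\nu$.

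For the rest of the proof, assume the hypothesis of (c), or that of (b) with $\mathcal N=\{\nu\}$.

#### A.3.1 Curvature

Define the *curvature*
$$\Omega_x(u,v)=D_u[\omega_x(v)]-D_v[\omega_x(u)]=D_v[\beta_x(u)]-D_u[\beta_x(v)],$$
where the second equality follows from Lemma 1(ii). It plays the role of the area in Section 4.1. Let
$$\mathcal C_x=\operatorname{span}\{\Omega_x(u,v):\ \omega_x(u)=\omega_x(v)=0\}\subseteq\mathcal E_n .$$

**Lemma 2.** *There is a nonzero polynomial $q$, involving only layers below $n$, with the following property. If $x\in\mathcal X^\circ$ and $q(x)\ne0$, then $\mathcal C_x$ contains a function that is positive on $\mathcal N$.*

*Proof.* **Choosing two layers.** Say that a leak $(s,t)$ has type $(|S_s|,|S_t|)$, and consider only types of positive probability. If informed leaks occur, choose a type $(j,m)$ with $j\ge1$ and $m$ as large as possible. Otherwise choose a type $(j,m)=(0,m)$ with $m$ as large as possible. In both cases $j<m\le n$, and:

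1. no type has the form $(j,i)$ with $i>m$;
2. no type has the form $(i,i')$ with $i\ge m$.

The second statement holds because such a leak would be informed and would have $i'>m$.

Let $\mathcal T_{\ge m}=\bigoplus_{i\ge m}\mathcal T_i$. By statement 2, $\beta_x$ vanishes on $\mathcal T_{\ge m}$ for every $x$. Hence $\Omega_x$ vanishes on $\mathcal T_{\ge m}\times\mathcal T_{\ge m}$.

Let $u\in\mathcal T_j$. By statement 1, only users with $|S_t|\le m$ contribute to $\beta_x(u)$. For these users, layers $m$ and above enter (1) only through the factor $x^t(h)$ with $|h|=m$. So if $v\in\mathcal T_{\ge m}$ has layer-$m$ part $v_m$, then
$$\Omega_x(u,v)=\Lambda(b_{x,u}\,v_m),\qquad b_{x,u}(h)=\mathbb E\sum_{t:\,|S_t|=m}g_t\sum_{s\in S_t:\,W_s\ne W_t}\partial_s^uL_t(h).\tag{4}$$

**Elements of $\mathcal C_x$.** The function $w_x$ is positive on layer $m$. Take $f\in\mathcal T_m$ with $\Lambda(f)=0$, and let $v=f/w_x$. The direction $X_v(x)$ lies in $\mathcal T_{\ge m}$, and its layer-$m$ part is $v$. Indeed, if $m<n$, the correction in (3) lies in a higher layer. If $m=n$, the correction is zero by Lemma 1(iii).

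Also, $X_u(x)-u\in\mathcal T_{\ge m}$. By (4), the space $\mathcal C_x$ therefore contains
$$\Gamma_x(u,f):=\Omega_x\big(X_u(x),X_v(x)\big)=\Lambda\Big(\frac{b_{x,u}}{w_x}\,f\Big)\in\mathcal E_m .$$
For fixed $(u,f)$, this is a rational function of the layers below $m$, with denominator positive on $\mathcal X^\circ$.

**Evaluation at the uniform algorithm.** Let $x_0(k\mid h)=1/K$ for all $k,h$. At $x_0$, every summand of $L_t(h)$ in (1) equals $K^{-m}$ when $|S_t|=m$. So $L_t(h)$ is the same for all such users. For $s\in S_t$ with $|S_s|=j$,
$$\partial_s^uL_t(h)=K\,L_t(h)\,\bar u(h),\qquad\bar u(h)=\mathbb E\big[u(k_{j+1}\mid\{z_1,\dots,z_j\})\big],$$
where $z_1,\dots,z_m$ is a uniformly random ordering of $h$. Hence $b_{x_0,u}/w_{x_0}=\gamma\bar u$ for a constant $\gamma$ that depends only on the design. We have $\gamma\ne0$ because type $(j,m)$ has positive probability.

Fix distinct arms $k,k'$, a dataset $h'$ of size $m-1$, and a zero-sum vector $e$. Let $d(h)$ be the number of samples in $h$ from arm $k$ minus the number from arm $k'$. Define $f$ by
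$$f(h'+(k,y))=e,\qquad f(h'+(k',y))=-e\qquad(y\in\mathcal Y),$$
and $f=0$ elsewhere. Then $\Lambda(f)=0$, because $\nu_k$ and $\nu_{k'}$ each sum to one.

First take $u=e_k-e_{k'}$ throughout layer $j$. Then $\bar u(h)=d(h)/m$, and
$$\Gamma_{x_0}(u,f)=\frac{2\gamma}{m}\,\nu^{h'}\langle e,\mu\rangle.\tag{5}$$

If $j=0$, we are in case (b) and $\mathcal N=\{\nu\}$. Choose $h'$ and $e$ so that (5) is nonzero at $\nu$. Let $q$ be the numerator of the rational function $x\mapsto\Gamma_x(u,f)(\nu)$. When $q(x)\ne0$, one of $\pm\Gamma_x(u,f)$ is positive at $\nu$, as required.

Now suppose $j\ge1$, so that $m\ge2$. For a sample $z$ from arm $k$, take $u(h'')=\frac{h''(z)}{j}(e_k-e_{k'})$ on layer $j$. By exchangeability,
$$\bar u(h)=\mathbb P(z_1=z,\ k_{j+1}=k)-\mathbb P(z_1=z,\ k_{j+1}=k')=\frac{h(z)\,(d(h)-1)}{m(m-1)} .$$
The numerator has $\nu_k$-average $(h'(z)+\nu(z))\,d(h')$ over the datasets $h'+(k,y)$. It equals $h'(z)(d(h')-2)$ on the datasets $h'+(k',y)$. Therefore
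$$\Gamma_{x_0}(u,f)=\frac{\gamma}{m(m-1)}\,\nu^{h'}\langle e,\mu\rangle\,\big(d(h')\,\nu(z)+2h'(z)\big).\tag{6}$$
By (5) and (6), the values of $\Gamma_{x_0}$ have $\nu^{h'+z}\langle e,\mu\rangle$ in their span whenever $d(h')\ne0$.

Every dataset $h$ of size $m$ can be written as $h'+z$ in this way. If $h$ involves a single arm $k$, then $d(h')=m-1\ne0$ for any other arm $k'$. Otherwise, choose two arms present in $h$, with $k$ appearing no more often than $k'$, and remove a sample $z$ of arm $k$. Then $d(h')<0$.

So the values of $\Gamma_{x_0}$ span $\mathcal E_m$. Choose pairs $(u,f)$ that give a basis. The determinant of the corresponding vectors $\Gamma_x(u,f)$ is a rational function of $x$ that is nonzero at $x_0$. Let $q$ be its numerator. When $q(x)\ne0$, we have $\sigma\in\mathcal E_m\subseteq\mathcal C_x$. ∎

#### A.3.2 Steering

Fix $\eta>0$ and $C\ge C_0$. For $x,x'\in\mathcal X^\circ$, write $x\Rightarrow x'$ if
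$$\|x'-x\|<\eta\qquad\text{and}\qquad\omega_x(x'-x)(\nu)>C\|x'-x\|^2\ \text{ for all }\nu\in\mathcal N .$$
This is an open condition on $(x,x')$, because $\mathcal N$ is compact. By Lemma 1(i), every such step is a launch.

**Lemma 3.** *For all $A,B\in\mathcal X^\circ$, there is a finite nonempty sequence of steps $A\Rightarrow\dots\Rightarrow B$.*

*Proof.* Let $\mathcal R$ be the set of endpoints of such sequences from $A$, and let $F$ be its closure in $\mathcal X^\circ$. The set $\mathcal R$ is open. It is nonempty because $A\Rightarrow A+\varepsilon\kappa_A(\sigma)$ for small $\varepsilon>0$, by (2). Openness of the relation gives
$$x\in F\ \text{ and }\ x\Rightarrow x'\quad\text{imply}\quad x'\in\mathcal R.\tag{7}$$
Also, $B-\varepsilon\kappa_B(\sigma)\Rightarrow B$ for small $\varepsilon>0$. It therefore suffices to prove $F=\mathcal X^\circ$.

**Step 1: invariance under flows.** Let $X$ be a smooth vector field on $\mathcal X^\circ$ such that $\omega_x(X(x))\ge0$ on $\mathcal N$ for every $x$. We claim that a forward integral curve of $X$ that starts in $F$ stays in $F$.

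Along an integral curve of $X+\varepsilon\kappa(\sigma)$ on a compact time interval, a time increment $\tau$ produces a displacement of size $O(\tau)$. Its first-order lift is at least $\tau\varepsilon\min_{\mathcal N}\sigma-O(\tau^2)$. A fine partition of the curve is thus a sequence of $\Rightarrow$ steps, so the curve stays in $F$ by (7). Now let $\varepsilon\to0$. The claim follows from continuous dependence of integral curves and the fact that $F$ is closed.

**Step 2: outer normals occur only where $q=0$.** Call $\xi=p'-p$ an *outer normal* at $p\in F$ if $p'\in\mathcal X^\circ\setminus F$ and $p$ is a point of $F$ nearest to $p'$ in Euclidean distance. If $F$ contains a curve $p+\varepsilon v+o(\varepsilon)$ as $\varepsilon\downarrow0$, then $\langle\xi,v\rangle\le0$.

Step 1 applies to both $X_u$ and $-X_u$, so $\langle\xi,X_u(p)\rangle=0$ for every $u$. By (3),
$$\langle\xi,u\rangle=\lambda(\omega_p(u))\ \text{ for all }u\in\mathcal T,\qquad\text{where }\lambda(\varphi)=\langle\xi,\kappa_p(\varphi)\rangle.\tag{8}$$
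Since $\xi\ne0$, the linear functional $\lambda$ on $\mathcal E_n$ is nonzero. If $\varphi\in\mathcal E_n$ is positive on $\mathcal N$, then Step 1 applied to the field $\kappa(\varphi)$ gives $\lambda(\varphi)\le0$. Such functions form an open subset of $\mathcal E_n$, so in fact $\lambda(\varphi)<0$ for all of them.

Now take $u,v$ with $\omega_p(u)=\omega_p(v)=0$, so that $X_u(p)=u$ and $X_v(p)=v$. Follow the fields $X_u,X_v,-X_u,-X_v$ in turn, for time $\sqrt\varepsilon$ each. By Step 1, this leads to a point of $F$. That point is
$$p+\varepsilon[X_u,X_v](p)+o(\varepsilon),\qquad\text{where }[X,Y]=D_XY-D_YX .$$
Exchanging $u$ and $v$ reverses the bracket, so $\langle\xi,[X_u,X_v](p)\rangle=0$.

Differentiate $\omega(X_v)=0$ along $X_u$, differentiate $\omega(X_u)=0$ along $X_v$, and subtract. This gives
$$\omega_p([X_u,X_v](p))=-\Omega_p(u,v).$$
By (8), $\lambda$ vanishes on $\mathcal C_p$. So $\mathcal C_p$ contains no function positive on $\mathcal N$, and Lemma 2 gives $q(p)=0$.

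**Step 3: there are no outer normals.** Suppose that a connected open subset of $\mathcal X^\circ$ meets both $F$ and its complement. Then it contains a boundary point of $F$. Choosing $p'\notin F$ sufficiently close to that point produces an outer normal at a point of the same open set.

By Step 2, each connected component of $O=\{x\in\mathcal X^\circ:q(x)\ne0\}$ is therefore either contained in $F$ or disjoint from $F$. Since $q$ does not involve layer $n$, two points of $O$ that differ only in layer $n$ lie in the same component.

The set $\mathcal R\cap O$ is dense in $F$, because $\mathcal R$ is open and $O$ is dense. Taking limits, we conclude that $F$ is closed under arbitrary changes of layer $n$ within $\mathcal X^\circ$.

Any outer normal is then orthogonal to $\mathcal T_n$. Since $\kappa_p$ takes values in $\mathcal T_n$, this forces $\lambda=0$ in (8), which is impossible. So there are no outer normals. As $\mathcal X^\circ$ is connected and $F$ is nonempty, $F=\mathcal X^\circ$. ∎

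Lemma 3 proves (b) and (c). For the last assertion of the theorem, necessity is immediate. Conversely, let $A\to A'$ and $B'\to B$ be launches. Being a launch is an open condition, so we may take $A'$ and $B'$ fully mixed. Lemma 3 then joins $A'$ to $B'$. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** For every assignment rule, the IPW estimator has lift
$$M_\nu(x,x+u)=\sum_t\mathbb E\langle u(H_t),\mu\rangle .$$
Couple the experiment with a run of $x$ alone. While the two agree, they choose different arms at the next step with probability at most $\|u\|/2$. So the two laws of $H_t$ are within total variation distance $N\|u\|/2$.

Since $|\langle u(h),\mu\rangle|\le\|u\|$, the lift is within $N^2\|u\|^2$ of the same sum computed under $x$ alone. That sum does not depend on the assignment rule. It equals $\omega_x(u)(\nu)$ for the fair coin design with $g_t=2$, which has informed leaks. Apply Lemma 3 to that design with $C\ge\max\{C_0,N^2\}$. ∎

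**Corollary 2.** Put $g_t=W_tG_t$, which may now be negative. Under full sharing, $r_t$ and $L_t$ and their derivatives at $x^1=\dots=x^N=x$ do not depend on the draw of the assignment. Property (D2) therefore follows from $\mathbb E[G_t]=0$. Moreover, the weights enter $U$, $\beta$, $w$ and $b$ only through $\mathbb E[g_t]=2$ and
$$c_{s,t}=\mathbb E\big[g_t\mathbf 1\{W_s\ne W_t\}\big]=1-\tfrac12\mathbb E[W_sG_t]\qquad(s<t).$$

Lemmas 1–3 used nonnegativity of the weights only to obtain $w_x>0$ and $\gamma\ne0$. Here $n=N-1$, and $w_x=2L_t>0$ on layer $t-1$. Read "type $(s-1,t-1)$ has positive probability" as "$c_{s,t}\ne0$". Then $\gamma=Kc_{j+1,m+1}/2\ne0$, and the three proofs apply unchanged. So the estimator is steerable on every $\mathcal N$ if $c_{s,t}\ne0$ for some $2\le s<t$.

Otherwise $\mathbb E[W_2\sum_{t\ge2}G_t]=2(N-1)$. Since $\mathbb E[G_t]=0$ and $W_2^2=1$, the Cauchy–Schwarz inequality gives the variance bound. ∎

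### A.5 Proof of Theorem 3

Call a quantity *negligible* if it is $O(N^{-r})$ for every $r$, uniformly in the parameters.

**Reduction to a known worse arm.** Draw $N$ rewards for each arm in advance. Consider the event that, for both arms and all $\ell\le s\le N$, the average of the first $s$ rewards differs from its mean by less than $\Delta/2$. By Hoeffding's inequality, it fails with probability at most $4Ne^{-\ell\delta^2/2}$, which is negligible. On this event the underdog is always the worse arm. We may therefore analyze the process in which the underdog is replaced by the worse arm.

**The number of pulls.** Put $\varepsilon=\theta'-\theta$, $\bar\theta=(\theta+\theta')/2$ and $a=\min\{\bar\theta,1-\bar\theta\}$. Then $aN'\ge\ell$. Also $\varepsilon\le(a+\varepsilon/2)/4$, so $\varepsilon\le a/3$.

Let $P_i$ be the number of pulls of the worse arm among the first $i$ users after the initial $2\ell$. Let $D_i=P_i-\bar\theta i$. Before clipping, the challenger $(+)$ and the incumbent $(-)$ next pull the worse arm with probabilities
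$$\bar\theta+\frac{4D_i}{N'}\pm\frac\varepsilon2\Big(1-\frac{4i}{N'}\Big).\tag{9}$$
Let $\tau$ be the first $i\le N'$ with $|D_i|>aN'/8$, or $\infty$ if there is none. For $i<\tau$, both numbers in (9) are within $a/2+3\varepsilon/2\le a$ of $\bar\theta$. So no clipping occurs, and
$$D_{i+1}=(1+4/N')D_i+\chi_i,$$
where $\chi_i$ is a martingale difference with $|\chi_i|\le1$ and conditional variance at most $3a/2$.

Thus $Z_i=(1+4/N')^{-(i\wedge\tau)}D_{i\wedge\tau}$ is a martingale starting at zero. Its increments are bounded by 1, and its total conditional variance is at most $v=3aN'/2$. Under these conditions, Freedman's inequality [7] states that
$$\mathbb P\big(\max_i|Z_i|\ge z\big)\le2\exp\Big(-\frac{z^2}{2(v+z)}\Big).$$
Take $z=e^{-4}aN'/8$. Then $\mathbb P(\tau\le N')\le2e^{-c\ell}$ for an absolute constant $c>0$, which is negligible. Since $\mathbb E[Z_{N'}]=0$ and $|D_i|\le N$, the mean $\mathbb E[D_{N'}]$ is negligible too. Setting $\theta'=\theta$ gives the formula for the regret.

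**The statistic.** For the first $2\ell$ users, the conditional mean of $2W_tY_t$ given the past is zero. For later users, as long as $i<\tau$, it equals $-\Delta\varepsilon(1-4i/N')$ by (9). On the event $\tau=\infty$, these conditional means add up to
$$-\Delta\varepsilon\sum_{i=0}^{N'-1}\Big(1-\frac{4i}{N'}\Big)=\Delta\varepsilon(N'-2).$$
This gives the formula for the lift.

The statistic minus the sum of its conditional means is a martingale with increments bounded by 3. By Azuma's inequality, it exceeds $\sqrt N\log N$ in absolute value with probability at most $2e^{-\log^2N/18}$, which is negligible. ∎

### A.6 Proof of Proposition 1

The argument is a signed version of the telescoping sum in [11]. Its outcome resembles random-turn games, where both players have the same optimal move [17].

Given everything observed before $Y_t$, including $W_t$ and $I_t$, the posterior of $\nu$ is proportional to $\nu^{H_t}\pi(d\nu)$. Let $H_{N+1}$ be the final dataset, and extend the chain $(W_t)$ by one step. The definition of $Q$ gives
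$$\mathbb E[W_tY_t]=\mathbb E[W_tQ(H_t,I_t)]-\rho\,\mathbb E[W_tJ(H_{t+1})].$$
Given $W_t$, the assignment $W_{t+1}$ is independent of $H_{t+1}$. So $\rho\,\mathbb E[W_tJ(H_{t+1})]=\mathbb E[W_{t+1}J(H_{t+1})]$. Summing over $t$, and using $\mathbb E[W_1]=0$ and $J(H_{N+1})=0$, gives the identity.

Suppose $A$ always maximizes $Q$. Then $J(H_t)-Q(H_t,I_t)$ is zero when $W_t=-1$ and nonnegative when $W_t=+1$. So $\int M_\nu(A,B)\,\pi(d\nu)\le0$ for every $B$, and no challenger wins on all of $\mathcal N$. ∎
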